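\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf e}
\newcommand{\e}{\varepsilon}
\newcommand{\vv}{\vartheta}

\title{Convergence of Dual SDDP with penalizations:\\ a short proof and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the convergence theorem of Guigues, Shapiro and Cheng for Dual SDDP with penalizations, a method that computes upper bounds on the optimal value of a Multistage Stochastic Linear Program (MSLP). The theorem asserts almost sure convergence for every nondecreasing sequence of penalties tending to infinity. We show that it is false in this generality. On a deterministic three-stage problem with optimal value $0$, the penalties $10^k$ yield the bounds $1+10^{-k}$.

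We then give a short, self-contained proof of the theorem under one additional hypothesis, a limit on the growth of the penalties which allows every polynomial rate. The proof counts iterations using the vertices of one fixed polytope. It also gives finite convergence for large, eventually constant penalties, and for two-stage problems with no limit on growth.
\end{abstract}

\section{Introduction}

Stochastic Dual Dynamic Programming (SDDP) \cite{PP} is a standard method for MSLPs, see \cite{FR} for a review. For a minimization problem it produces lower bounds, while its usual upper bounds are only statistical. Upper bounds valid for every sample can be obtained by running the method on a dual problem, as was done in \cite{LCCLP} and \cite{GSC}. The dual may lack Relatively Complete Recourse (RCR). For this reason, Guigues, Shapiro and Cheng \cite{GSC} relax its constraints with slack variables, priced by a vector $v_{tk}$ at stage $t$ of iteration $k$. Their Theorem~4.3 is the following statement.\footnote{All references to \cite{GSC} are to the arXiv preprint of November 2019. We make no claim about later versions.}
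\begin{itemize}
\item[(S)] If the noise is stagewise independent with finite support, the primal problem has RCR, the samples are independent, and the penalties $v_{tk}$ are nondecreasing in $k$ and tend to $+\infty$, then the method computes upper bounds which converge almost surely to the optimal value.
\end{itemize}

The argument in \cite{GSC} shows that the cuts are valid and that large penalties are exact, and then refers to Philpott and Guan \cite{PG} for convergence. However, the proof in \cite{PG} concerns a fixed linear program and rests on the finiteness of the set of cuts, which is lost when the penalties keep changing. Other analyses of SDDP, by compactness \cite{GLP,G16} or by counting saturated points \cite{Lan,ZS,FL}, need a Lipschitz constant common to all cuts. The same holds for the recent proof of Lecl\`ere \cite{Lec}, the simplest we know of, which combines an identity for the gap with a bounded potential. No such constant need exist when the penalties are unbounded. Our contributions are as follows.

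\medskip\noindent\textbf{A counterexample.}
Statement (S) cannot be proved at full strength, because it is false. It fails with three stages, one scenario, and geometric penalties of the form proposed in \cite[Section~5.3]{GSC}. All trial points and cuts in the example are uniquely determined, so the failure does not depend on how ties are broken.

\medskip\noindent\textbf{A short proof of the corrected theorem.}
We prove (S), for the unchanged algorithm, whenever the logarithm of the penalties grows more slowly than every power of $k$. Linear programming duality is the only optimization result used. We need no convergence theorem for SDDP, no finiteness of the set of cuts, no Borel--Cantelli lemma or law of large numbers, and no RCR for the primal. The Lipschitz constant is replaced by one observation: if the weights in a convex combination of the vertices of a polytope at most double, then the value of any affine function that is nonnegative on the polytope at most doubles, whatever its slope.

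Three ingredients come from earlier work. Extending the forward pass to the whole scenario tree is a device of \cite{GLP,G16}. The counting of iterations, with one tolerance per stage, adapts the saturation argument of Lan \cite{Lan}, see also \cite{ZS}. Lemma~\ref{lem} is a variant of Proposition~4.2 and Lemma~6.1 of \cite{GSC}, which we prove directly.

\medskip\noindent\textbf{Finite convergence.}
When the penalties are eventually constant and large enough, the proof becomes shorter still and shows that the optimal value is reached after finitely many iterations. The experiments of \cite{GSC} use constant or capped penalties, so our counterexample does not affect them. For two stages, we prove (S) as stated.

\medskip
The paper is organized as follows. Section~\ref{sec:dual} introduces the dual problem and the polytope. Section~\ref{sec:sddp} describes the method and states the convergence theorem, and Section~\ref{sec:cex} presents the counterexample. All proofs are in the Appendix.

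\section{The dual problem and its penalization}\label{sec:dual}

\subsection{Dynamic Programming equations for the dual}

For $T\ge2$, consider the MSLP
\begin{equation}\label{primal}
\min_{x_t\ge0}\ \E\Big[\sum_{t=1}^Tc_t^\top x_t\Big]\quad\text{s.t.}\quad A_1x_1=b_1,\quad B_tx_{t-1}+A_tx_t=b_t,\ \ t=2,\dots,T,
\end{equation}
where $x_t$ depends on the data observed up to stage $t$. As in \cite[Section~4.1]{GSC}, where (S) is stated, only $\xi_t=(b_t,B_t)$, $t\ge2$, is random. For random $A_t$ and $c_t$, see Remark~\ref{rem:random}. We assume the following.
\begin{itemize}
\item[(H1)] The $\xi_t$ are independent, and $\xi_t$ takes the values $(b_{tj},B_{tj})$ with probabilities $p_{tj}>0$, $j=1,\dots,N_t$. The optimal value $\vv$ of \eqref{primal} is finite.
\end{itemize}
Problem \eqref{primal} is then a finite linear program. With $\E_t$ the expectation given $\xi_2,\dots,\xi_t$, its dual is
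\begin{equation}\label{dual}
\max_\pi\ \E\Big[\sum_{t=1}^Tb_t^\top\pi_t\Big]\quad\text{s.t.}\quad A_T^\top\pi_T\le c_T,\quad A_t^\top\pi_t+\E_t[B_{t+1}^\top\pi_{t+1}]\le c_t,\ \ t<T.
\end{equation}
It has optimal solutions and the same value $\vv$. Its cost-to-go functions are $V_{T+1}\equiv0$ and, for $t=T,\dots,2$,
\begin{equation}\label{dp}
V_t(\pi)=\sup_{(\pi_{tj})_j}\Big\{\sum_jp_{tj}\big[b_{tj}^\top\pi_{tj}+V_{t+1}(\pi_{tj})\big]:\ A_{t-1}^\top\pi+\sum_jp_{tj}B_{tj}^\top\pi_{tj}\le c_{t-1}\Big\},
\end{equation}
with the additional constraints $A_T^\top\pi_{Tj}\le c_T$ when $t=T$.

The method of \cite{GSC} takes as input bounded boxes which can be imposed on the $\pi_t$ without changing the optimal value. We denote them by $\Pi_t$, and we include the constraint $A_T^\top\pi_T\le c_T$ in $\Pi_T$. All we need of these sets is the following property, which holds for all large enough boxes.
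\begin{itemize}
\item[(H2)] Some optimal solution of \eqref{dual} satisfies $\pi_t\in\Pi_t$ for all $t$ and all scenarios.
\end{itemize}

\subsection{Penalized dual policies}

Let $v_{tk}$, $2\le t\le T$, $k\ge1$, be given vectors with positive components. We write $v_k=(v_{2k},\dots,v_{Tk})$, $\|v_k\|$ for the largest component of $v_k$, and $\one$ for a vector of ones. For a finite concave polyhedral function $W$, the penalized version of \eqref{dp} at iteration $k$ is
\begin{equation}\label{bell}
\begin{array}{rcl}
(\B_t^kW)(\pi)=&\displaystyle\max_{\pi_{tj}\in\Pi_t,\ \zeta\ge0}&\displaystyle\sum_jp_{tj}\big[b_{tj}^\top\pi_{tj}+W(\pi_{tj})\big]-v_{tk}^\top\zeta\\[3mm]
&\text{s.t.}&\displaystyle A_{t-1}^\top\pi+\sum_jp_{tj}B_{tj}^\top\pi_{tj}\le c_{t-1}+\zeta.
\end{array}
\end{equation}
This problem has an optimal solution for every $\pi$. An optimal $\zeta$ is the positive part of the constraint violation. Hence, for $\pi\in\Pi_{t-1}$, it satisfies $\zeta\le R\one$ with $R$ independent of $t$, $k$ and $W$.

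We now pass to the scenario tree. Its root $o$ is at stage $1$, its leaves are at stage $T$, and $\N$ is the set of nodes which are not leaves. A node $n$ has data $(b_n,B_n)$, a set of children $C(n)$, probability $q_n$, and probability $p_n$ given its parent. Put $q=\min_{n\in\N}q_n$, and $v_{nk}=v_{t+1,k}$ for $n$ of stage $t<T$.

Let $Y$ be the set of families $y=((\pi_n)_n,(\zeta_n)_{n\in\N})$ such that, for every node $n$ of stage $t$, we have $\pi_n\in\Pi_t$ and, if $t<T$,
\[
A_t^\top\pi_n+\sum_{m\in C(n)}p_mB_m^\top\pi_m\le c_t+\zeta_n,\qquad 0\le\zeta_n\le R\one.
\]
The set $Y$ is a polytope which does not depend on the penalties. We denote its set of vertices by $Z$. The penalized value collected by $y$ after node $n$ is the affine function given by $f_n^k=0$ at the leaves and
\begin{equation}\label{f}
f_n^k(y)=\sum_{m\in C(n)}p_m\big[b_m^\top\pi_m+f_m^k(y)\big]-v_{nk}^\top\zeta_n,\qquad n\in\N.
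\end{equation}
At the root we have $b_1^\top\pi_o+f_o^k(y)=G(y)-P_k(y)$, where
\[
G(y)=\sum_nq_nb_n^\top\pi_n,\qquad P_k(y)=\sum_{n\in\N}q_nv_{nk}^\top\zeta_n\ge0
\]
are the dual objective and the expected penalty.

\section{Dual SDDP with penalizations}\label{sec:sddp}

\subsection{The method}

In our notation, the algorithm of \cite[Section~4.1]{GSC} reads as follows.

\medskip\noindent\textbf{Initialization.}
Choose affine functions $V_t^0\ge V_t$, $t=2,\dots,T$. Put $V_{T+1}^k\equiv0$ for all $k$. Then perform Steps 1 and 2 for $k=1,2,\dots$

\medskip\noindent\textbf{Step 1: forward pass.}
Let $\pi_1^k$ be an optimal solution of
\begin{equation}\label{first}
V^{k-1}=\max_{\pi_1\in\Pi_1}\ b_1^\top\pi_1+V_2^{k-1}(\pi_1).
\end{equation}
For $t=2,\dots,T-1$, solve the problem defining $(\B_t^kV_{t+1}^{k-1})(\pi_{t-1}^k)$. Then draw an index $j$ with probabilities $p_{tj}$, independently of all earlier draws, and let $\pi_t^k$ be the component $\pi_{tj}$ of the solution.

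\medskip\noindent\textbf{Step 2: backward pass.}
For $t=T,\dots,2$, take an optimal dual solution of the linear program defining $(\B_t^kV_{t+1}^k)(\pi_{t-1}^k)$. The dual objective at this solution is an affine function $\ell_t^k$ of the state $\pi$, called a cut. Set $V_t^k=\min(V_t^{k-1},\ell_t^k)$.

\medskip
Ties may be broken by any rule that does not use future draws. Weak and strong duality give
\begin{equation}\label{cut}
\ell_t^k\ge\B_t^kV_{t+1}^k\ \text{ everywhere, with equality at }\pi_{t-1}^k.
\end{equation}
The gradient of $\ell_t^k$ is $-A_{t-1}\delta$, where $\delta$ is the multiplier of the constraint displayed in \eqref{bell}. Dual feasibility gives $0\le\delta\le v_{tk}$. For a node $n$ of stage $t$, we write $V_n^k=V_{t+1}^k$ and $\ell_n^k=\ell_{t+1}^k$.

\subsection{Convergence of the upper bounds}

We first record that the bounds are valid and that large penalties are exact.

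\begin{lemma}\label{lem}
Let (H1) and (H2) hold, and let $v_{k+1}\ge v_k$ for all $k$. Then $V^{k-1}\ge V^k\ge\vv$ for all $k\ge1$ and all draws. Moreover, there is $\gamma\ge1$, depending only on the data, the boxes and the functions $V_t^0$, such that $v_k\ge\gamma\one$ implies
\begin{equation}\label{exact}
G(y)-\tfrac12P_k(y)\le\vv\quad\text{and}\quad V_n^k(\pi_n)\ge f_n^k(y)\qquad\text{for all }y\in Y,\ n\in\N.
\end{equation}
\end{lemma}

Our main result is the following.

\begin{theorem}\label{thm}
Let (H1) and (H2) hold, and let $v_{k+1}\ge v_k$ for all $k$. Suppose that all components of $v_k$ tend to $+\infty$, or merely that $v_k\ge\gamma\one$ for some $k$. Then $(V^k)$ is a nonincreasing sequence of upper bounds on $\vv$, and the following hold.
\begin{itemize}
\item[(i)] $V^k\to\vv$ almost surely, provided that
\begin{equation}\label{growth}
\log\|v_k\|=o(k^a)\quad\text{for every }a>0.
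\end{equation}
\item[(ii)] If $v_k$ is eventually constant, or if $T=2$, then almost surely $V^k=\vv$ for all large $k$.
\end{itemize}
\end{theorem}

Condition \eqref{growth} holds for penalties of polynomial growth. In particular, any sequence allowed in (S) can be made safe by replacing $v_k$ with $\min(v_k,Uk\one)$ for an arbitrary $U>0$. This requires no knowledge of $\gamma$.

\begin{remark}\label{rem:random}
When $A_t$ and $c_t$ are also random, the variant of \cite[Section~4.2]{GSC} keeps one approximation for each realization of $\xi_t$ and updates the sampled one. Let $V_n^k$ be the approximation attached to the realization at node $n$, and use the data $A_n,c_n$ of that node in the definition of $Y$. The proofs of Lemma~\ref{lem} and Theorem~\ref{thm} then apply as they stand, since they require a new cut for $V_n^k$ only when the forward pass goes through $n$.
\end{remark}

\section{Dual SDDP with geometric penalties}\label{sec:cex}

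We now show that \eqref{growth} cannot be omitted. Consider the deterministic problem with $T=3$ and variables $x_1\in\mathbb R$, $x_2\in\mathbb R^3$, $x_3\in\mathbb R^2$:
\begin{equation}\label{ex}
\begin{array}{cl}
\displaystyle\min_{x\ge0}&3x_{31}+3x_{32}\\
\text{s.t.}&2x_1=1,\\
&-2x_1+x_{21}=0,\qquad x_{22}-x_{23}=0,\\
&x_{22}+x_{23}+x_{31}-x_{32}=1.
\end{array}
\end{equation}
Each stage is feasible for every nonnegative previous decision, so RCR holds. The point $x_1=\frac12$, $x_2=(1,\frac12,\frac12)$, $x_3=(1,1)$ is feasible and strictly positive, as required in \cite[Lemma~4.1]{GSC}. Replacing $x_3$ by $0$ shows that $\vv=0$.

With $\pi_1=s$, $\pi_2=(r,u)$ and $\pi_3=w$, the dual is
\[
\max\ s+w\quad\text{s.t.}\quad 2s-2r\le0,\qquad r\le0,\quad w+u\le0,\quad w-u\le0,\qquad |w|\le3.
\]
Its only optimal solution is $0$. We have $V_3(r,u)=-|u|$ for $r\le0$, $|u|\le3$, and $V_2(s)=0$ for $s\le0$. Both functions are $-\infty$ elsewhere. We run the method with
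\begin{equation}\label{input}
\begin{gathered}
\Pi_1=[-1,1],\qquad\Pi_2=[-2,2]^2,\qquad\Pi_3=[-3,3],\\
V_2^0(s)=1,\qquad V_3^0(r,u)=-r-u,\qquad v_{tk}=10^k\one.
\end{gathered}
\end{equation}
The boxes leave $V_2$, $V_3$ and the optimal value unchanged, and $V_t^0\ge V_t$. Thus all hypotheses of (S) hold.

\begin{proposition}\label{prop}
For problem \eqref{ex} with inputs \eqref{input}, iteration $k\ge1$ produces
\[
\pi_1^k=10^{1-k},\qquad\ell_3^k(r,u)=-10^kr-(-1)^ku,\qquad\ell_2^k(s)=2-10^ks.
\]
Consequently $V^k=1+10^{-k}$, which does not converge to $\vv=0$.
\end{proposition}

The trial points $\pi_1^k$ approach the solution $s=0$ from outside the domain of $V_2$. The cuts become steeper at the same rate, and all of them take the value $2$ at $s=0$. The initial bound is therefore never improved at the solution.

\begin{remark}
We do not determine the exact rate of growth at which convergence is lost. For a given problem, the proof of Theorem~\ref{thm} only needs $\liminf_k(\log\|v_k\|)^d/k=0$, where $d=|Z|+1+\dim v_k$. This exponent is very large, so the proof gives no useful complexity estimate. For such estimates with uniformly Lipschitz cuts, see \cite{Lec}.
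\end{remark}

\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem}.}
Fix $k$ and $y\in Y$, and suppose that
\begin{equation}\label{init}
V_n^0(\pi_n)\ge f_n^k(y)\qquad\text{for all }n\in\N.
\end{equation}
Then $V_n^i(\pi_n)\ge f_n^k(y)$ for all $n$ and all $i\le k$, by induction on $i$ and, for each $i$, from the leaves to the root. Indeed, \eqref{cut} and $v_i\le v_k$ give
\[
\ell_n^i(\pi_n)\ge\sum_{m\in C(n)}p_m\big[b_m^\top\pi_m+V_m^i(\pi_m)\big]-v_{ni}^\top\zeta_n\ge f_n^k(y).
\]
Since $V_t^0\ge V_t$, the inequality in \eqref{init} holds at $n$ whenever the slacks vanish at $n$ and its descendants. Taking for $y$ the solution in (H2) with zero slacks, we get $V^k\ge G(y)=\vv$. The inequality $V^k\le V^{k-1}$ follows from $V_2^k\le V_2^{k-1}$.

It remains to ensure \eqref{init} and $G(y)-\frac12P_k(y)\le\vv$ on all of $Y$. These inequalities are affine in $y$, so it suffices to check them at the finitely many vertices. At a given vertex, if all slacks entering one of them vanish, it holds for any penalties. Otherwise it holds once all penalties are large enough. This defines $\gamma$. \hfill$\square$

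\bigskip
\noindent\textbf{Proof of Theorem \ref{thm}.}
The first assertion is in Lemma~\ref{lem}. Choose $k_0$ with $v_{k_0}\ge\gamma\one$. All iterations considered below have index at least $k_0$.

Let $y^k\in Y$, with components $\pi_n^k,\zeta_n^k$, collect the solutions that the $k$th forward pass would compute along every branch of the tree, completed by optimal solutions of \eqref{bell} at stage $T$. It is determined by the draws of the iterations before $k$. We say that iteration $k$ \emph{visits} $n\in\N$ if its own draws lead through $n$. In that case $\pi_n^k$ is its trial point. Define
\[
g_n^k=V_n^{k-1}(\pi_n^k)-f_n^k(y^k),\qquad h_n^k(y)=\ell_n^k(\pi_n)-f_n^k(y).
\]
The gap $g_n^k$ is zero at the leaves. At the root, \eqref{first} and \eqref{exact} give
\begin{equation}\label{root}
V^{k-1}=G(y^k)-P_k(y^k)+g_o^k\le\vv-\tfrac12P_k(y^k)+g_o^k.
\end{equation}
By \eqref{exact}, the affine function $h_n^k$ is nonnegative on $Y$. Also, there is a constant $L$, independent of $n$, $k$ and the draws, such that
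\begin{equation}\label{size}
\sum_{z\in Z}h_n^k(z)\le L\|v_k\|.
\end{equation}
Indeed, the value of $\ell_t^k$ at its trial point is bounded above by a constant because $V_{t+1}^k\le V_{t+1}^0$, while its gradient and the values of $f_n^k$ on $Y$ are $O(\|v_k\|)$.

If iteration $i$ visits $n$ and $k>i$, then
\begin{equation}\label{two}
h_n^i(y^i)\le\sum_{m\in C(n)}p_mg_m^i,\qquad g_n^k\le h_n^i(y^k)+\frac{P_k(y^k)-P_i(y^k)}{q}.
\end{equation}
For the first inequality, let $t$ be the stage of $n$. By \eqref{cut} and $V_{t+2}^i\le V_{t+2}^{i-1}$,
\[
\ell_n^i(\pi_n^i)\le(\B_{t+1}^iV_{t+2}^{i-1})(\pi_n^i)=\sum_{m\in C(n)}p_m\big[b_m^\top\pi_m^i+V_m^{i-1}(\pi_m^i)\big]-v_{ni}^\top\zeta_n^i,
\]
and we subtract $f_n^i(y^i)$ as given by \eqref{f}. The second follows from $V_n^{k-1}\le\ell_n^i$ and from $q_n(f_n^i-f_n^k)\le P_k-P_i$ on $Y$.

\medskip\noindent\emph{Proof of (i).}
Fix $\e\in(0,\frac12]$ and put
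\[
\e_t=5^{1-t}\e,\qquad\eta=\frac{\e_T}{2L+1/q}<1,\qquad S_k=1+P_k(y^k).
\]
Call a node $n$ of stage $t$ \emph{good} at iteration $k$ if $g_n^k\le\e_tS_k$, and \emph{bad} otherwise. Leaves are always good. By \eqref{root}, if the root is good then $V^{k-1}\le\vv+\e$.

Write $y^k$ as a convex combination $\sum_{z\in Z}\lambda_z^kz$, and consider the $d=|Z|+1+\dim v_k$ positive numbers
\[
\lambda_z^k+\eta/\|v_k\|\quad(z\in Z),\qquad S_k,\qquad\text{the components of }v_k.
\]
The \emph{type} of iteration $k$ is the list of the integer parts of their logarithms to base $1+\eta$. For $k\le K$, these numbers lie between $\eta/\|v_K\|$ and a constant times $\|v_K\|$. For fixed $\e$, the number of possible types up to iteration $K$ is therefore at most a nonrandom $M_K=O\big((1+\log\|v_K\|)^d\big)$.

\medskip\noindent\emph{Claim. If iteration $i$ visits $n$ and all children of $n$ are good at $i$, then $n$ is good at every later iteration $k$ of the same type.}

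\medskip
Equality of the types gives $\lambda_z^k\le2\lambda_z^i+2\eta/\|v_i\|$, $S_i\le2S_k$ and $v_k-v_i\le\eta v_k$. Since $h_n^i$ is affine and nonnegative on $Y$, \eqref{size} yields
\[
h_n^i(y^k)=\sum_{z\in Z}\lambda_z^kh_n^i(z)\le2h_n^i(y^i)+2L\eta.
\]
The Claim now follows from \eqref{two}:
\[
g_n^k\le2\e_{t+1}S_i+2L\eta+\eta S_k/q\le(4\e_{t+1}+\e_T)S_k\le\e_tS_k.
\]

Whenever the root is bad at iteration $k$, select by a fixed rule a bad node $n_k$ whose children are all good. Call $k$ a \emph{success} if it visits $n_k$. Since $n_k$ is determined before the draws of iteration $k$, a success has conditional probability at least $q$. By the Claim, no two successes have both the same node and the same type. Hence there are at most $|\N|M_K$ successes up to iteration $K$. Taking expectations and using the monotonicity of $V^k$, we obtain
\begin{equation}\label{count}
(K-k_0+1)\,\Prob(V^K>\vv+\e)\le\sum_{k=k_0}^K\Prob(\text{the root is bad at }k)\le\frac{|\N|M_K}{q}.
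\end{equation}
Under \eqref{growth} we have $M_K=o(K)$. Thus $\Prob(\lim_kV^k>\vv+\e)=0$ for every $\e\in(0,\frac12]$, which proves (i).

\medskip\noindent\emph{Proof of (ii).}
Take $\e=0$, so that good means $g_n^k\le0$, and let the type of $k$ be the set $\{z:\lambda_z^k>0\}$. There are at most $2^{|Z|}$ types. Under the hypotheses of the Claim, \eqref{two} gives $h_n^i(y^i)\le0$. So $h_n^i$ vanishes at every vertex with $\lambda_z^i>0$, and therefore $h_n^i(y^k)=0$.

If the penalties are eventually constant, increase $k_0$ so that they are constant from $k_0$ on. Then \eqref{two} gives $g_n^k\le0$, and the Claim holds. Thus \eqref{count} holds with $\e=0$ and $M_K=2^{|Z|}$, so $\Prob(V^K>\vv)\to0$. As $V^k$ is nonincreasing, it almost surely reaches $\vv$.

If $T=2$, the root is always visited and its children are leaves. Take any two iterations $i<k$ of the same type. Then $h_o^i(y^k)=0$, and by \eqref{exact},
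\[
V^{k-1}\le b_1^\top\pi_o^k+\ell_o^i(\pi_o^k)=G(y^k)-P_i(y^k)\le\vv.
\]
This completes the proof. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop}.}
Put $\ell_3^0=V_3^0$, which agrees with the stated formula for $k=0$. Let $k\ge1$, suppose that the cuts of the earlier iterations are as stated, and write $\sigma=10^{1-k}$ and $\tilde u=(-1)^ku$.

\medskip\noindent\emph{Forward pass, stage 1.}
On $[-1,\sigma]$ the objective in \eqref{first} is $s+1$. If $k\ge2$, on $[\sigma,1]$ it is $s+2-10^{k-1}s$, which is strictly decreasing. Hence $\pi_1^k=\sigma$ and $V^{k-1}=1+\sigma$.

\medskip\noindent\emph{Forward pass, stage 2.}
For $j\in\{k-1,k\}$ and $|s|<2$,
\begin{equation}\label{stage2}
(\B_2^kV_3^j)(s)=\max_{|r|,|u|\le2}\big[V_3^j(r,u)-2\cdot10^k(s-r)_+\big]=\max_{|u|\le2}\ \min_{0\le i\le j}\ell_3^i(s,u).
\end{equation}
Indeed, the slopes of $V_3^j$ in $r$ lie in $[-10^k,-1]$, which forces $r=s$. (The case $j=k$ will be used only after $\ell_3^k$ has been computed.) Take $j=k-1$ and $s=\sigma$. For $k=1$, the minimum in \eqref{stage2} is $-1+\tilde u$, which is maximized at $\tilde u=2$. For $k\ge2$, the two latest cuts lie below the older ones. The minimum is then $\min(-1+\tilde u,\,-0.1-\tilde u)$, which is maximized at $\tilde u=0.45$. In both cases $\pi_2^k$ is unique and satisfies $r>0$ and $0<\tilde u\le2$.

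\medskip\noindent\emph{Backward pass, stage 3.}
For $|u|\le3$,
\[
(\B_3^k0)(r,u)=\max_{|w|\le3}\Big\{w-10^k\big[r_++(w+u)_++(w-u)_+\big]\Big\}=-10^kr_+-|u|,
\]
the maximum being attained at $w=-|u|$. Near $\pi_2^k$ this is the affine function $-10^kr-\tilde u$. By \eqref{cut}, the cut $\ell_3^k$ must be this function.

\medskip\noindent\emph{Backward pass, stage 2.}
For $i<k$, $|u|\le2$ and $s>\sigma/2$,
\[
\ell_3^i(s,u)-\ell_3^k(s,u)\ge(10^k-10^{k-1})s-4>0.
\]
So for $s$ near $\sigma$, \eqref{stage2} gives $(\B_2^kV_3^k)(s)=\max_{|u|\le2}\ell_3^k(s,u)=2-10^ks$. By \eqref{cut}, $\ell_2^k(s)=2-10^ks$, which completes the induction. \hfill$\square$

\end{document}
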